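\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PPt}{\tilde{\mathbb{P}}}
\newcommand{\Pt}{\tilde{P}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\lt}{\tilde{\lambda}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rlc}{R_{\mathrm{lc}}}
\newcommand{\Rsp}{R_{\mathrm{sp}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp Bounds on the Gain from Timing an Option Purchase\\ Under Constant Default Intensities}
\author{Claude}
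\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a buyer can save by timing the purchase of a European option in the defaultable stock model of Leung and Ludkovski. The buyer and the market use different constant default intensities, whose normalized gap is $\kappa$. Payoffs are nonnegative, vanish at default, and are bounded when measured in shares. If the payoff in shares is log-concave in the log-price, we find the best possible lower bound on the purchase cost in terms of the two current prices. It is the value of a stopping problem for a Brownian bridge, and it yields a payoff-independent criterion for buying immediately. If the payoff in shares is only single-peaked, the infimum of the ratio of the optimal cost to the lower of the two prices is $1-c_*\kappa+O(\kappa^2)$ as $\kappa\to0$, where $c_*=0.3691\ldots$ is Shepp's constant. As $\kappa\to\infty$ it is $\exp\{-\frac{5\sqrt5-11}{16}\kappa^2+O(\kappa)\}$. With two peaks, the infimum is zero for every $\kappa>0$.
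\end{abstract}

\noindent{\bf Keywords}: optimal stopping, delayed purchase premium, default risk premium, Brownian bridge, sharp inequalities

\section{Introduction}

An investor who disagrees with the market about an option can buy it at today's quote or leave it alone. She can also watch the quote and buy at a favorable moment. This third course requires her to solve a free boundary problem for each contract, so she would like to know in advance how much it can be worth.

Leung and Ludkovski (2011) formulated this decision as an optimal stopping problem with two pricing measures. Let $P$ be the market price, $\Pt$ the buyer's price, and $V$ her minimal expected discounted purchase cost. Buying at once costs $P$, and waiting until expiration, which amounts to never buying, costs $\Pt$. The gain from timing is therefore $\min(P,\Pt)-V$. They proved that this gain vanishes when a certain \emph{drift function} has constant sign. For a defaultable stock with constant intensities, their criterion settles Calls and Puts. It does not apply to digital Calls, bull spreads or butterflies, whose drift functions change sign.

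In this paper, we find how far their conclusion extends to such contracts. Let $\lambda$ and $\lt$ be the constant default intensities of the market and the buyer, $\sigma$ the volatility, and $T$ the maturity. We measure the disagreement by
\[
\kappa=|\lt-\lambda|\sqrt T/\sigma .
\]
We consider European payoffs $F\ge0$ with $F(0)=0$ and $F(s)/s$ bounded, and classify them by the shape of $F(s)/s$ as a function of $\log s$. The infimum of $V/\min(P,\Pt)$ over each class is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccl}
\hline
Shape & $\kappa\to0$ & $\kappa\to\infty$ & Reference\\
\hline
monotone & $1$ & $1$ & Leung and Ludkovski\\
log-concave & $1-c_*\kappa+O(\kappa^2)$ & $\kappa^{-2+o(1)}$ & Corollary \ref{cor:lc}\\
single-peaked & $1-c_*\kappa+O(\kappa^2)$ & $e^{-\gamma\kappa^2+O(\kappa)}$ & Theorems \ref{thm:small}, \ref{thm:large}\\
two peaks & $0$ & $0$ & Proposition \ref{prop:two}\\
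\hline
\end{tabular}
\end{center}

\noindent Here $c_*=0.3691\ldots$ is the value of optimally stopping a standard Brownian bridge (Shepp, 1969), and $\gamma=(5\sqrt5-11)/16=0.01127\ldots$.

The log-concave class contains digital Calls, bull spreads and butterflies. For this class we obtain the exact infimum of $V$ for every $\kappa$ and every pair of prices (Theorem \ref{thm:lc}). As a consequence, a log-concave option should be bought immediately whenever $\log(\Pt/P)\ge\alpha\kappa$, where $\alpha=0.8399\ldots$, and no smaller constant works for all $\kappa$. This test uses only today's two prices, whereas the sign criterion concerns all future states.

Trade timing under two measures has since been studied for credit derivatives (Leung and Liu, 2012), with risk penalties (Leung and Shirai, 2015), and for variance swaps (Maeda, 2026). These works give sign criteria, or solve particular contracts numerically or explicitly. We are not aware of earlier sharp bounds on the timing gain over a class of payoffs for which it is nonzero.

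Our analysis is also related to the stopping of Brownian bridges with a random endpoint; see F\"ollmer (1972), Leung et al.\ (2018), and Ekstr\"om and Vaicenavicius (2020). Proposition 3.1 of the last paper compares such a bridge with bridges pinned at the ends of the support of the endpoint's law. Our comparisons use the shape of that law instead. De Angelis and Milazzo (2020) maximize the exponential of a bridge, while our benchmark minimizes it. Section \ref{sec:lc} borrows from work on Gaussian inequalities the idea that log-concavity bounds the volatility of an associated martingale. See Eldan and Mikulincer (2020), and Hariya (2014), who combines it with a time change.

Section \ref{sec:model} describes the model and reduces it to a problem for Brownian motion. Sections \ref{sec:lc} and \ref{sec:sp} treat log-concave and single-peaked options. Section \ref{sec:further} gives applications to local intensities and non-traded factors.

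\section{Problem Overview}\label{sec:model}

Fix $T,\sigma>0$, an interest rate $r\ge0$, and two different positive constants $\lambda$ and $\lt$. Under the market's pricing measure $Q$, the stock price is
\[
S_t=S_0\exp\{(r+\lambda-\sigma^2/2)t+\sigma W_t\}\,\ind_{\{t<\zeta\}},
\]
where $W$ is a Brownian motion and the default time $\zeta$ is an independent exponential variable with rate $\lambda$. Under the buyer's measure $\Qt$, the same description holds with $\lt$ in place of $\lambda$. Both parties observe $S$.

Throughout, an \emph{option} pays $F(S_T)$, where $F\ge0$ is Borel and not almost everywhere zero, $F(0)=0$, and $F(s)/s$ is bounded. Its two price processes are
\[
P_t=\E^{Q}\{e^{-r(T-t)}F(S_T)\mid\F^S_t\},\qquad
\Pt_t=\E^{\Qt}\{e^{-r(T-t)}F(S_T)\mid\F^S_t\}.
\]
We write $P=P_0$ and $\Pt=\Pt_0$.

\subsection{The Timing Gain and the Shape of the Payoff}

Following Leung and Ludkovski (2011), define the minimal cost
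\[
V=\inf_{\tau\le T}\E^{\Qt}\{e^{-r\tau}P_\tau\},
\]
where $\tau$ ranges over stopping times. The buyer's optimal profit is $J=\Pt-V$, and her delayed purchase premium is $L=P-V$. The timing gain is $\min(J,L)=\min(P,\Pt)-V\ge0$.

We call an option \emph{monotone} or \emph{log-concave} if the function $x\mapsto e^{-x}F(e^x)$ has that property. We call it \emph{single-peaked} if this function is quasi-concave, that is, if all its superlevel sets are intervals. Monotone and log-concave options are single-peaked.

\begin{example}\label{ex:payoffs}
The functions $e^{-x}$, $(1-Ke^{-x})^+$, $(K-e^x)^+$ and the indicators of intervals are log-concave, and products and minima preserve this property. Hence, for $K_1<K_2$, the following options are log-concave: the Call, the digital Call $\ind_{\{s>K\}}$, the bull spread $\min\{(s-K_1)^+,K_2-K_1\}$, the butterfly $\min\{(s-K_1)^+,(K_2-s)^+\}$, and the \emph{range option} $s\ind_{\{K_1\le s\le K_2\}}$. The capped ladder $\min\{(s-K_1)^++(s-K_2)^+,M\}$, with $M>K_2-K_1$, is single-peaked but not log-concave.
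\end{example}

Let $\Rlc(\kappa)$ and $\Rsp(\kappa)$ be the infima of $V/\min(P,\Pt)$ over log-concave and single-peaked options, respectively. The next subsection shows that they depend on the parameters only through $\kappa$.

\subsection{Reduction to Brownian Motion}

Let $X$ be the coordinate process on $C[0,1]$, with its right-continuous natural filtration $(\F_t)$. We use three kinds of measures on this space. Under $\PP$, the process $X$ is a standard Brownian motion. Under $\PPt$, it has drift $\kappa$, and the density process relative to $\PP$ is
\[
Z_t=e^{\kappa X_t-\kappa^2t/2}.
\]
Under $\PP^y$, it is a bridge from $0$ to $y$, so that $b_t=X_t-yt$ is a standard Brownian bridge.

Let $\varphi_t$ be the $N(0,t)$ density, $\varphi=\varphi_1$, and $\Phi$ the standard normal distribution function. Recall that
\begin{equation}\label{eq:bridge}
\frac{d\PP^y}{d\PP}\Big|_{\F_t}=\frac{\varphi_{1-t}(y-X_t)}{\varphi(y)},\qquad t<1 .
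\end{equation}
With $\iota$ denoting the sign of $\lt-\lambda$, set
\begin{gather*}
f(y)=S_0\frac{F(s)}{s}\quad\text{at}\quad s=S_0e^{(r+\lambda+\sigma^2/2)T+\iota\sigma\sqrt T y},\\
u(t,x)=\int f(y)\varphi_{1-t}(y-x)\,dy\quad(t<1),\qquad u(1,\cdot)=f .
\end{gather*}
The option is monotone, log-concave or single-peaked exactly when $f$ is. Every bounded Borel $f\ge0$ that is not almost everywhere zero comes from an option.

\begin{proposition}\label{prop:reduce}
We have $P=u(0,0)$, $\Pt=u(0,\kappa)$ and $V=\inf_{\tau\le1}V^\tau$, where
\begin{equation}\label{eq:cost}
V^\tau=\Et\,u(\tau,X_\tau)=\E\{Z_\tau f(X_1)\}=\int f(y)\varphi(y)\,\E^y Z_\tau\,dy .
\end{equation}
\end{proposition}

\begin{proof}
Change both $Q$ and $\Qt$ by the density $e^{-rT}S_T/S_0$. Under the new measures there is no default up to time $T$, and $\log S$ has drift $r+\lambda+\sigma^2/2$ and $r+\lt+\sigma^2/2$, respectively. Thus
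\[
X_t=\iota\,\frac{\log(S_{tT}/S_0)-(r+\lambda+\sigma^2/2)tT}{\sigma\sqrt T},\qquad 0\le t\le1,
\]
has law $\PP$ under the first and $\PPt$ under the second. Bayes' rule gives $P_{tT}=(S_{tT}/S_0)u(t,X_t)$ before default, and the price is zero afterwards. Before default, stopping times of $S$ correspond to stopping times of $X$.

A second application of Bayes' rule shows that the expected discounted cost of such a stopping time is $\Et\,u(\tau,X_\tau)$. The choices $\tau=0$ and $\tau=1$ give $P$ and $\Pt$. The other expressions in \eqref{eq:cost} follow from $u(\tau,X_\tau)=\E\{f(X_1)\mid\F_\tau\}$ and from conditioning on $X_1$.
\end{proof}

\begin{remark}\label{rem:G}
In terms of the market price function $P(t,s)$, the drift function of Leung and Ludkovski is $G=(\lt-\lambda)(s\,\partial_sP-P)$. It has the sign of $u_x$. Their Theorem 3.2 therefore gives $V=\min(P,\Pt)$ for every monotone option.
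\end{remark}

\subsection{A Brownian Bridge Benchmark}

For a standard Brownian bridge $b$ and $p,\tilde p>0$, define
\begin{equation}\label{eq:W}
\W_\kappa(p,\tilde p)=\inf_{\tau\le1}\E\{p^{1-\tau}\tilde p^{\,\tau}e^{\kappa b_\tau}\},\qquad w(\kappa)=\W_\kappa(1,1).
\end{equation}
Clearly $\W_\kappa(p,\tilde p)\ge w(\kappa)\min(p,\tilde p)$. Under $\PP^y$,
\begin{equation}\label{eq:Zy}
\varphi(y)Z_t=\varphi(y)^{1-t}\varphi(y-\kappa)^te^{\kappa b_t}.
\end{equation}
Hence \eqref{eq:cost} gives a preliminary bound that holds for every option:
\begin{equation}\label{eq:overlap}
V\ge w(\kappa)\int f(y)\min\{\varphi(y),\varphi(y-\kappa)\}\,dy .
\end{equation}
The integral can be far smaller than $\min(P,\Pt)$. Our task is to decide when it can be replaced by that minimum.

We use the following theorem of Shepp (1969), which is also stated in Section 2.1 of Ekstr\"om and Vaicenavicius (2020). Let $\alpha=0.839924\ldots$ be the positive root of $\alpha\varphi(\alpha)=(1-\alpha^2)\Phi(\alpha)$. Then
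\begin{equation}\label{eq:shepp}
\mathcal S(x):=\sup_{\tau\le1}\E\{(1-\tau)x+b_\tau\}=
\begin{cases}(1-\alpha^2)\Phi(x)/\varphi(x),&x<\alpha,\\ x,&x\ge\alpha,\end{cases}
\end{equation}
and $\mathcal S(x)>x$ for $x<\alpha$. We put
\[
c_*=\mathcal S(0)=(1-\alpha^2)\sqrt{\pi/2}=0.3691\ldots .
\]

\begin{lemma}\label{lem:W}
For all $\kappa>0$ and $x\in\mathbb R$, we have $\W_\kappa(e^{-\kappa x},1)\ge e^{-\kappa\mathcal S(x)}$. For fixed $x$,
\[
\W_\kappa(e^{-\kappa x},1)=1-\kappa\mathcal S(x)+O(\kappa^2)\qquad\text{as }\kappa\to0 .
\]
Moreover, $w(\kappa)=\kappa^{-2+o(1)}$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
By the symmetry of $b$, we have $\W_\kappa(e^{-\kappa x},1)=\inf_\tau\E e^{-\kappa((1-\tau)x+b_\tau)}$. Jensen's inequality gives the first claim. Taylor's formula gives the second, with a remainder that is uniform in $\tau$ because $\max|b|$ has all exponential moments.

For the last claim, recall that $b$ reaches a level $-a<0$ with probability $e^{-2a^2}$. Restricting to the event $\{\min b>-1/\kappa\}$ gives a lower bound, and stopping at $-a$ gives an upper bound:
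\[
e^{-1}(1-e^{-2/\kappa^2})\le w(\kappa)\le e^{-\kappa a}+2a^2 .
\]
Now take $a=2\kappa^{-1}\log\kappa$.
\end{proof}

\section{Buying Log-Concave Options}\label{sec:lc}

Among log-concave options with given current prices, very narrow range options benefit most from timing. The reason is a pathwise comparison. Under a suitable measure, the logarithm of the ratio of the two prices has at least the drift of a Brownian bridge, and at most its volatility.

\begin{theorem}\label{thm:lc}
For every $\kappa>0$ and every log-concave option,
\begin{equation}\label{eq:main}
V\ge\W_\kappa(P,\Pt).
\end{equation}
For all $p,\tilde p>0$, the infimum of $V$ over log-concave options with $P=p$ and $\Pt=\tilde p$ equals $\W_\kappa(p,\tilde p)$. It is approached by multiples of range options.
\end{theorem}

\begin{proof}
\emph{Step 1: The price ratio.} For $t<1$, the function $\psi=-\log u$ is smooth and satisfies
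\begin{equation}\label{eq:psi}
\psi_t+\tfrac12\psi_{xx}=\tfrac12\psi_x^2,\qquad 0\le\psi_{xx}\le\frac1{1-t}.
\end{equation}
The equation follows from $u_t+\frac12u_{xx}=0$. The lower bound holds because convolution preserves log-concavity (Pr\'ekopa, 1973). The upper bound holds because $e^{x^2/(2(1-t))}u(t,x)$ is a mixture of exponentials in $x$, and is therefore log-convex.

Put $Y_t=X_t+\kappa(1-t)$, which is a $\PPt$-Brownian motion started at $\kappa$. Define
\[
\ell_t=\psi(t,Y_t)-\psi(t,X_t)\quad(t<1),\qquad \ell_1=0 .
\]
Then $\ell_0=\log(P/\Pt)$. Let $\mathbb M$ be the measure with density $f(X_1)/\Pt$ relative to $\PPt$. Its density process is $u(t,Y_t)/\Pt$, so \eqref{eq:cost} becomes
\begin{equation}\label{eq:M}
V^\tau=\Pt\,\E^{\mathbb M}e^{\ell_\tau}.
\end{equation}

By Girsanov's theorem, there is an $\mathbb M$-Brownian motion $B$ such that, on $[0,1)$,
\[
dY_t=-\psi_x(t,Y_t)\,dt+dB_t,\qquad dX_t=dY_t+\kappa\,dt .
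\]
Write $g_t=\psi_x(t,X_t)$ and $\eta_t=\psi_x(t,Y_t)-g_t$. It\^o's formula and \eqref{eq:psi} give
\begin{align*}
d\psi(t,Y_t)&=-\tfrac12(g_t+\eta_t)^2\,dt+(g_t+\eta_t)\,dB_t,\\
d\psi(t,X_t)&=\bigl(\tfrac12g_t^2+g_t(\kappa-g_t-\eta_t)\bigr)\,dt+g_t\,dB_t .
\end{align*}
Subtracting, we obtain
\begin{equation}\label{eq:dl}
d\ell_t=-(\kappa g_t+\tfrac12\eta_t^2)\,dt+\eta_t\,dB_t .
\end{equation}

\emph{Step 2: Drift and volatility.} We claim that
\begin{equation}\label{eq:convex}
0\le\eta_t\le\kappa,\qquad \ell_t\ge(1-t)(\kappa g_t+\tfrac12\eta_t^2).
\end{equation}
The first statement follows from \eqref{eq:psi} and $Y_t-X_t=\kappa(1-t)$. For the second, \eqref{eq:psi} implies that
\[
\psi_x(t,x)\ge g_t+\Bigl(\eta_t-\frac{Y_t-x}{1-t}\Bigr)^+,\qquad X_t\le x\le Y_t ,
\]
and we integrate over this interval.

By \eqref{eq:dl} and \eqref{eq:convex}, the process $\ell_t/(1-t)$ has nonnegative drift. Therefore
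\begin{equation}\label{eq:compare}
\ell_t\ge(1-t)(\ell_0+\kappa N_t),\qquad N_t=\int_0^t\frac{\eta_v}{\kappa(1-v)}\,dB_v,\qquad t<1 .
\end{equation}
The quadratic variation $A_t=\langle N\rangle_t$ is at most $t/(1-t)$. Equivalently, $1-t\le1/(1+A_t)$.

\emph{Step 3: Time change.} By the Dambis--Dubins--Schwarz theorem (Revuz and Yor, 1999, Section V.1), we have $N_t=\beta_{A_t}$ on a possibly enlarged space. Here $\beta$ is a Brownian motion in a filtration for which $A_\tau$ is a stopping time. We set $A_1=\lim_{t\uparrow1}A_t$. Define the stopping time
\[
\rho=\begin{cases}A_\tau,&\text{if }A_\tau<\infty\text{ and }\ell_0+\kappa\beta_{A_\tau}<0,\\ \infty,&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:path}
\ell_\tau\ge\frac{\ell_0+\kappa\beta_\rho}{1+\rho},
\end{equation}
where the right side is zero for $\rho=\infty$. If $\tau=1$, the left side is zero and the right side is nonpositive. If $\tau<1$ and $\rho=\infty$, then $\ell_\tau\ge0$ by \eqref{eq:compare}. In the remaining case the numerator is negative, and we use \eqref{eq:compare} together with $1-\tau\le1/(1+\rho)$.

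Now $b_t=(1-t)\beta_{t/(1-t)}$ is a standard bridge. The right side of \eqref{eq:path} equals $(1-\nu)\ell_0+\kappa b_\nu$ at the stopping time $\nu=\rho/(1+\rho)\in[0,1]$. The filtration may be larger than that of $b$, but $b$ is Markov in it, so the value of the stopping problem \eqref{eq:W} is unchanged. From \eqref{eq:M},
\[
V^\tau\ge\E\{P^{1-\nu}\Pt^{\nu}e^{\kappa b_\nu}\}\ge\W_\kappa(P,\Pt).
\]

\emph{Step 4: Sharpness.} Choose $y$ with $\varphi(y-\kappa)/\varphi(y)=\tilde p/p$. This likelihood ratio is increasing in $y$. By the intermediate value theorem, for each $\varepsilon>0$ there is an interval $I\ni y$ of length $\varepsilon$ with $\int_I\varphi(z-\kappa)\,dz/\int_I\varphi=\tilde p/p$. The option $f_\varepsilon=p\ind_I/\int_I\varphi$ then has prices $p$ and $\tilde p$.

Fix $t_0<1$ and a stopping time $\tau\le t_0$. As $\varepsilon\to0$, the variable $u_\varepsilon(\tau,X_\tau)$ converges boundedly to $p\,\varphi_{1-\tau}(y-X_\tau)/\varphi(y)$. By \eqref{eq:bridge} and \eqref{eq:Zy}, the cost $\E\{Z_\tau u_\varepsilon(\tau,X_\tau)\}$ converges to
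\[
p\,\E^yZ_\tau=\E^y\{p^{1-\tau}\tilde p^{\,\tau}e^{\kappa b_\tau}\}.
\]
By dominated convergence, the infimum of this expression over $t_0$ and $\tau$ is $\W_\kappa(p,\tilde p)$.
\end{proof}

\begin{corollary}\label{cor:lc}
For every $\kappa>0$, we have $\Rlc(\kappa)=w(\kappa)\ge e^{-c_*\kappa}$. In particular, $\Rlc(\kappa)=1-c_*\kappa+O(\kappa^2)$ as $\kappa\to0$, and $\Rlc(\kappa)=\kappa^{-2+o(1)}$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:main} gives $\Rlc\ge w$, and its sharpness at $p=\tilde p$ gives equality. The rest is Lemma \ref{lem:W} with $x=0$.
\end{proof}

\begin{corollary}\label{cor:buy}
If a log-concave option satisfies $\log(\Pt/P)\ge\alpha\kappa$, then immediate purchase is optimal. For each $x<\alpha$ and all sufficiently small $\kappa$, there is a log-concave option with $\log(\Pt/P)=x\kappa$ for which immediate purchase is not optimal.
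\end{corollary}

\begin{proof}
Normalize so that $\Pt=1$ and $P=e^{-\kappa x}$. If $x\ge\alpha$, Theorem \ref{thm:lc} and Lemma \ref{lem:W} give $V\ge e^{-\kappa\mathcal S(x)}=P$. If $x<\alpha$, then $\mathcal S(x)>x$, so $\W_\kappa(e^{-\kappa x},1)<e^{-\kappa x}$ for small $\kappa$. Theorem \ref{thm:lc} then supplies an option with $V<P$.
\end{proof}

\begin{example}
Figure 2 of Leung and Ludkovski (2011) treats a digital Call with $\lambda=0.2$, $\lt=0.25$, $\sigma=0.2$ and $T=1$. Here $\kappa=0.25$. With these parameters, timing saves less than $8.9\%$ of $\min(P,\Pt)$ for every digital Call, bull spread and butterfly, whatever the strikes and the stock price. Each of these contracts should be bought at once if the buyer's price exceeds the quote by $23.4\%$ or more.
\end{example}

\section{Buying Single-Peaked Options}\label{sec:sp}

For a single-peaked option, $\psi_{xx}$ can be negative and the comparison of Section \ref{sec:lc} breaks down. We show that Shepp's constant nevertheless governs small disagreements. For large disagreements, these options can be bought much more cheaply than log-concave ones.

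We use the fact that $u(t,\cdot)$ is quasi-concave whenever $f$ is. For compactly supported $f$, this follows from the theorem of Ibragimov (1956) that convolution with a log-concave density preserves unimodality. The general case follows by passing to the limit from $f\ind_{[-n,n]}$.

\subsection{Small Disagreement}

The key observation is that the conditional mean of a stopping time, given $X_1=y$, is a $c_*$-Lipschitz function of $y$. We state its consequence in a form that is also needed in Section \ref{sec:further}.

\begin{lemma}\label{lem:key}
Let $f$ be single-peaked, and let $H$ be progressively measurable with values in $[0,1]$. Then
\begin{equation}\label{eq:key}
\E\Bigl\{f(X_1)\int_0^1H_t\,dX_t\Bigr\}\ge-c\,u(0,0)+\min\{u_x(0,0),0\}
\end{equation}
with $c=\sqrt{\pi/8}$. If $H_t=\ind_{\{t<\tau\}}$ for a stopping time $\tau\le1$, then \eqref{eq:key} holds with $c=c_*$.
\end{lemma}

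\begin{proof}
Define $\theta(y)=\E^y\int_0^1H_t\,dt\in[0,1]$. Differentiating \eqref{eq:bridge} in $y$ gives
\[
\frac{d}{dy}\E^yH_t=\E^y\Bigl\{H_t\frac{b_t}{1-t}\Bigr\},\qquad t<1 .
\]
This derivative is continuous in $y$. Its absolute value is at most $\E^y b_t^+/(1-t)=\sqrt{t/(2\pi(1-t))}$, whose integral over $[0,1]$ is $\sqrt{\pi/8}$. Hence $\theta$ is continuously differentiable, and
\begin{equation}\label{eq:theta}
\theta'(y)=\E^y\int_0^1H_t\frac{b_t}{1-t}\,dt,\qquad|\theta'|\le\sqrt{\pi/8}.
\end{equation}
The process $b_t+\int_0^tb_v(1-v)^{-1}dv$ is a $\PP^y$-Brownian motion. So for $H_t=\ind_{\{t<\tau\}}$ we have $\theta'(y)=-\E^yb_\tau$, and $|\theta'|\le c_*$ by \eqref{eq:shepp} and symmetry. In both cases, $\theta$ is $c$-Lipschitz.

By the It\^o isometry, the left side of \eqref{eq:key} equals $\E\int_0^1H_tu_x(t,X_t)\,dt$. Also,
\[
u_x(t,X_t)=\E\Bigl\{f(X_1)\frac{X_1-X_t}{1-t}\Bigm|\F_t\Bigr\},
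\]
and the fraction equals $y-b_t/(1-t)$ under $\PP^y$. Conditioning on $X_1$, we get
\begin{equation}\label{eq:static}
\E\Bigl\{f(X_1)\int_0^1H_t\,dX_t\Bigr\}=\int f\,(y\theta-\theta')\,\varphi\,dy=-\int f\,(\theta\varphi)'\,dy .
\end{equation}

By truncation and dominated convergence, we may assume that $f$ has compact support. The nonempty sets $\{f>z\}$, $z>0$, are then nested bounded intervals, and their closures share a point $m$. Define
\[
\bar\theta(y)=\min\bigl\{1,\bigl(\theta(m)+c(y-m)\bigr)^+\bigr\}.
\]
The Lipschitz bound gives $\theta\ge\bar\theta$ to the left of $m$, and $\theta\le\bar\theta$ to the right. Thus, for $y_1\le m\le y_2$,
\[
-\int_{y_1}^{y_2}(\theta\varphi)'\,dy=\theta(y_1)\varphi(y_1)-\theta(y_2)\varphi(y_2)\ge-\int_{y_1}^{y_2}(\bar\theta\varphi)'\,dy .
\]
Since $f=\int_0^\infty\ind_{\{f>z\}}\,dz$, the quantity \eqref{eq:static} is at least $\int f\,(y\bar\theta-\bar\theta')\varphi\,dy$. Finally, $\bar\theta$ is nondecreasing, so $y\bar\theta(y)\ge y\bar\theta(0)$, and $\bar\theta'\le c$ almost everywhere. The last integral is therefore at least $\bar\theta(0)u_x(0,0)-c\,u(0,0)$. As $\bar\theta(0)\in[0,1]$, this proves \eqref{eq:key}.
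\end{proof}

\begin{theorem}\label{thm:small}
For every $\kappa>0$ and every single-peaked option,
\[
V\ge e^{-c_*\kappa-\kappa^2/2}\min(P,\Pt).
\]
Consequently, $\Rsp(\kappa)=1-c_*\kappa+O(\kappa^2)$ as $\kappa\to0$.
\end{theorem}

\begin{proof}
Since $u(0,\cdot)$ is quasi-concave, either $u_x(0,0)\ge0$ or $u_x(0,\kappa)\le0$.

In the first case, apply Jensen's inequality to \eqref{eq:cost} under the probability measure $f(X_1)\,d\PP/P$. Lemma \ref{lem:key} gives
\[
\log\frac{V^\tau}{P}\ge\frac{\kappa}{P}\,\E\{f(X_1)X_\tau\}-\frac{\kappa^2}2\ge-c_*\kappa-\frac{\kappa^2}2 .
\]

In the second case, let $\tilde X_t=X_t-\kappa t$, which is a standard Brownian motion under $\PPt$. Then
\[
V^\tau=\Et\{f(X_1)Z_\tau/Z_1\},\qquad
\log(Z_\tau/Z_1)=\kappa(\tilde X_\tau-\tilde X_1)-\tfrac12\kappa^2(1-\tau).
\]
Lemma \ref{lem:key}, applied to $\tilde X$ and $f(\cdot+\kappa)$, gives $\Et\{f(X_1)\tilde X_\tau\}\ge-c_*\Pt+u_x(0,\kappa)$. Also $\Et\{f(X_1)\tilde X_1\}=u_x(0,\kappa)$. Jensen's inequality under $f(X_1)\,d\PPt/\Pt$ now yields $\log(V^\tau/\Pt)\ge-c_*\kappa-\kappa^2/2$.

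The expansion follows from this bound, the inequality $\Rsp\le\Rlc$, and Corollary \ref{cor:lc}.
\end{proof}

\subsection{Large Disagreement}

Consider a payoff that consists of a plateau with a spike at its edge. When $\kappa$ is large, the plateau can account for the market price while the spike accounts for the buyer's price. A single decision date then suffices to make both parts exponentially cheap. We show that this construction attains the best exponent.

The exponent comes from the maximization
\begin{equation}\label{eq:gamma}
\gamma:=\max_{0\le q\le1}\frac{q^2(1-q)}{8(1+q)}=\frac{q_*^5}{8}=\frac{5\sqrt5-11}{16},\qquad q_*=\frac{\sqrt5-1}{2}.
\end{equation}
Indeed, the logarithmic derivative $2/q-2/(1-q^2)$ vanishes exactly when $q+q^2=1$.

\begin{theorem}\label{thm:large}
There is an absolute constant $C$ such that, for all $\kappa\ge4$,
\[
e^{-\gamma\kappa^2-C\kappa}\le\Rsp(\kappa)\le e^{-\gamma\kappa^2+C\kappa}.
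\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $q=q_*$, so that $1-q=q^2$ and $2q-1=q^3$. Set
\[
m=\kappa(1-q/2),\qquad a=\frac1{\PPt(m\le X_1\le m+1)},\qquad f=\ind_{(-\infty,m)}+a\ind_{[m,m+1]} .
\]
This option is single-peaked, with $P\ge1/2$ and $\Pt\ge1$. Take $\tau=q$ if $X_q\le\kappa/2$, and $\tau=1$ otherwise.

By the Gaussian tail bound, the first term of $f$ contributes to $V^\tau$ at most
\[
\PPt(X_q\le\kappa/2)+\PPt(X_1<m)\le e^{-\kappa^2(2q-1)^2/(8q)}+e^{-\kappa^2q^2/8}\le2e^{-\gamma\kappa^2}.
\]
By \eqref{eq:cost} and the choice of $a$, the second term contributes at most $\sup_{y\in[m,m+1]}\E^y\{Z_\tau/Z_1\}$.

Fix $y\in[m,m+1]$ and let $D=X_q-\kappa/2$. Since $m-\kappa(1-q)/2=\kappa/2$, we have $Z_q/Z_1\le e^{\kappa D}$ under $\PP^y$. Hence
\[
Z_\tau/Z_1\le\min(1,e^{\kappa D})\le e^{q\kappa D/2}.
\]
Under $\PP^y$, the variable $D$ is Gaussian with variance $q(1-q)=q^3$ and mean $qy-\kappa/2\le1-\kappa q^4/2$. Therefore
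\[
\E^y\{Z_\tau/Z_1\}\le\exp\{\kappa-\kappa^2q^5/4+\kappa^2q^5/8\}=e^{\kappa-\gamma\kappa^2}.
\]
Altogether, $V/\min(P,\Pt)\le2(2+e^\kappa)e^{-\gamma\kappa^2}$.
\end{proof}

For the lower bound, we find a set of paths of probability at least $e^{-\gamma\kappa^2-C\kappa}$ on which neither an early nor a late purchase is cheap.

\begin{proof}[Proof of the lower bound]
Let $f$ be single-peaked, normalized so that $\min(P,\Pt)=1$. The absolute constant $C$ may change from line to line. If the integral in \eqref{eq:overlap} is at least $1/2$, then $V\ge e^{-c_*\kappa}/2$ and we are done. The two densities in that integral cross at $\kappa/2$, so we may assume that
\begin{equation}\label{eq:halves}
\int_{-\infty}^{\kappa/2}f(y)\varphi(y)\,dy\ge\frac12,\qquad\int_{\kappa/2}^\infty f(y)\varphi(y-\kappa)\,dy\ge\frac12 .
\end{equation}

\emph{Step 1: Locating the payoff.} We find $q\in[2/\sqrt\kappa,1]$ such that $m=\kappa(1-q/2)$ satisfies
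\begin{equation}\label{eq:mass}
\int_m^{m+1}f(y)\,dy\ge e^{\kappa^2q^2/8-C\kappa}.
\end{equation}
Let $m_0=\kappa-\sqrt\kappa\ge\kappa/2$. Suppose first that $\int_{m_0+1}^\infty f(y)\varphi(y-\kappa)\,dy\ge1/4$. Then $f\ge1/4$ at some point to the right of $m_0+1$. By \eqref{eq:halves}, the same holds at some point to the left of $\kappa/2$. Quasi-concavity gives $f\ge1/4$ on $[m_0,m_0+1]$, and \eqref{eq:mass} holds with $q=2/\sqrt\kappa$.

Otherwise, cover $[\kappa/2,m_0+1]$ by at most $\kappa$ intervals $[m,m+1]$ with $\kappa/2\le m\le m_0$. By \eqref{eq:halves}, one of them has $\int_m^{m+1}f(y)\varphi(y-\kappa)\,dy\ge1/(4\kappa)$. On this interval, $\varphi(y-\kappa)\le e^{-(\kappa q/2-1)^2/2}$, and \eqref{eq:mass} follows again.

\emph{Step 2: A region of high quotes.} We show that
\begin{equation}\label{eq:region}
u(t,x)\ge e^{-C\kappa}\qquad\text{whenever } 0\le t<1\text{ and }\tfrac34\kappa t-1\le x\le m .
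\end{equation}
By quasi-concavity, it suffices to find points $x_-\le\frac34\kappa t-1$ and $x_+\ge m$ at which this bound holds. The point $x_+$ exists by \eqref{eq:mass}, because
\[
\int_m^{m+1}u(t,x)\,dx\ge\bigl(\Phi(\tfrac12)-\tfrac12\bigr)\int_m^{m+1}f(y)\,dy .
\]
To find $x_-$, condition on $X_1=y+1$ with $y\le\kappa/2$. Then $X_t$ is Gaussian with mean $t(y+1)\le\frac34\kappa t$. By \eqref{eq:halves},
\[
\E\bigl\{u(t,X_t-1)\ind_{\{X_t\le3\kappa t/4\}}\bigr\}\ge\frac12\int_{-\infty}^{\kappa/2}f(y)\varphi(y+1)\,dy\ge\frac14e^{-(\kappa+1)/2}.
\]
So $x_-$ exists as well.

\emph{Step 3: A tube of paths.} Put
\[
t_1=1-q^2,\qquad v=\frac{2+q}{2(1+q)}\in[\tfrac34,1],\qquad
\mathcal A=\{|X_t-\kappa vt|\le1\text{ for all }t\le t_1\}.
\]
We have $\kappa vt_1=m-\kappa q^2/2\le m-2$. Hence paths in $\mathcal A$ stay in the region \eqref{eq:region} up to time $t_1$. Next,
\[
\tfrac12(1-v)^2t_1=\frac{q^2(1-q)}{8(1+q)}\le\gamma
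\]
by \eqref{eq:gamma}. The Cameron--Martin formula therefore gives
\begin{equation}\label{eq:tube}
\PPt(\mathcal A)\ge\PP\bigl(\max_{t\le1}|X_t|\le1\bigr)\,e^{-\kappa^2(1-v)^2t_1/2-\kappa}\ge e^{-\gamma\kappa^2-C\kappa}.
\end{equation}

\emph{Step 4: The cost on the tube.} Let $\tau$ be any stopping time. On $\mathcal A\cap\{\tau\le t_1\}$, we have $u(\tau,X_\tau)\ge e^{-C\kappa}$ by Steps 2 and 3.

On $\{\tau>t_1\}$, restart the problem at time $t_1$. The remaining horizon is $q^2$, so Brownian scaling changes the disagreement to $\kappa q$. The bound \eqref{eq:overlap} becomes
\[
\Et\{u(\tau,X_\tau)\mid\F_{t_1}\}\ge w(\kappa q)\int f(y)\min\bigl\{\varphi_{q^2}(y-X_{t_1}),\,\varphi_{q^2}(y-X_{t_1}-\kappa q^2)\bigr\}\,dy .
\]
On $\mathcal A$ and for $y\in[m,m+1]$, both arguments of $\varphi_{q^2}$ have absolute value at most $\kappa q^2/2+2$. Since $q^2\ge4/\kappa$, the minimum is at least
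\[
(2\pi)^{-1/2}e^{-\kappa^2q^2/8-\kappa-2/q^2}\ge e^{-\kappa^2q^2/8-C\kappa}.
\]
Combining this with \eqref{eq:mass} and $w(\kappa q)\ge e^{-c_*\kappa}$, we see that the conditional cost is at least $e^{-C\kappa}$ on $\mathcal A\cap\{\tau>t_1\}$ too. Hence $V^\tau\ge e^{-C\kappa}\,\PPt(\mathcal A)$, and \eqref{eq:tube} completes the proof.
\end{proof}

In particular, $\Rsp(\kappa)<w(\kappa)$ for large $\kappa$. Thus inequality \eqref{eq:main} does not extend to all single-peaked options.

\subsection{Options with Two Peaks}

With a second peak, no positive lower bound on $V/\min(P,\Pt)$ survives, even for an arbitrarily small disagreement.

\begin{proposition}\label{prop:two}
For all $\kappa,\varepsilon>0$, there is a positive combination of two range options with $P=\Pt$ and $V\le\varepsilon P$.
\end{proposition}

\begin{proof}
Let $I=[-n-1,-n]$ and $f(y)=\ind_I(y)+\ind_I(\kappa-y)$. By symmetry about $\kappa/2$, we have $P=\Pt\ge\int_I\varphi$. The deterministic time $\tau=1/2$ costs
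\[
u(0,\kappa/2)=2\int_I\varphi(y-\kappa/2)\,dy\le2e^{-\kappa n/2}P .
\]
Now take $n$ large.
\end{proof}

\section{Further Applications}\label{sec:further}

\subsection{Local Default Intensities}

Leung and Ludkovski also allow the intensities to depend on time and the stock price. They prove that $L=0$ if the drift function $G$ of Remark \ref{rem:G} is nonnegative everywhere. Lemma \ref{lem:key} shows what remains true when its sign is known only at the current state.

\begin{proposition}\label{prop:local}
Let the market intensity $\lambda$ be constant, and let the buyer's intensity $\lt(t,s)$ be positive and measurable. Suppose that $\lt-\lambda$ does not change sign and that $|\lt-\lambda|\le\kappa\sigma/\sqrt T$. If the option is single-peaked and $G(0,S_0)>0$, then
\[
L\le\bigl(\sqrt{\pi/8}\,\kappa+\kappa^2/2\bigr)P .
\]
The constant $\sqrt{\pi/8}$ cannot be lowered.
\end{proposition}

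\begin{proof}
Make the same change of measure as in Proposition \ref{prop:reduce}. The buyer's drift for $X$ is now $\kappa h(t,X_t)$, where $0\le h\le1$. We still have $V^\tau=\E\{Z_\tau f(X_1)\}$, with
\[
\log Z_t=\kappa\int_0^th(v,X_v)\,dX_v-\frac{\kappa^2}{2}\int_0^th(v,X_v)^2\,dv .
\]
The condition $G(0,S_0)>0$ means that $h(0,0)>0$ and $u_x(0,0)>0$. Apply Jensen's inequality as in the first case of Theorem \ref{thm:small}, and then Lemma \ref{lem:key} with $H_t=h(t,X_t)\ind_{\{t<\tau\}}$. This gives $V^\tau\ge P\exp\{-\sqrt{\pi/8}\,\kappa-\kappa^2/2\}$, which implies the bound.

For sharpness, take $\lt\ge\lambda$ with $h(t,x)=\ind_{\{x\ge0\}}$, and let $f=\ind_{[0,\varepsilon]}$. The hypotheses hold. Let $\theta$ correspond to $H_t=h(t,X_t)$. By \eqref{eq:static}, for fixed $\varepsilon$,
\[
L\ge P-\Pt=\kappa\int_0^\varepsilon(\theta'-y\theta)\varphi\,dy+O(\kappa^2).
\]
The function $\theta'$ is continuous, and $\theta'(0)=\sqrt{\pi/8}$ by \eqref{eq:theta}. Divide by $\kappa P$, let $\kappa\to0$, and then let $\varepsilon\to0$.
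\end{proof}

\subsection{Non-Traded Factors}

Theorem \ref{thm:lc} does not depend on the dimension. Suppose that a vector of factors $X$ is a standard $d$-dimensional Brownian motion on $[0,1]$ under the market's measure. Suppose also that the buyer's risk premia add a constant drift $\xi\ne0$. Let the discounted payoff be $f(X_1)$, where $f$ is bounded, log-concave and not almost everywhere zero. Then
\[
V\ge\W_{|\xi|}(P,\Pt).
\]

To see this, take $Y_t=X_t+\xi(1-t)$ and replace $\psi_x$ by $\nabla\psi$ in the proof of Theorem \ref{thm:lc}. Equation \eqref{eq:dl} becomes $d\ell_t=-(\xi\cdot g_t+\frac12|\eta_t|^2)\,dt+\eta_t\cdot dB_t$. The function $\psi(t,\cdot)$ is convex and its gradient is $(1-t)^{-1}$-Lipschitz, so $|\eta_t|\le|\xi|$. Every such function satisfies
\[
\psi(y)-\psi(x)\ge\nabla\psi(x)\cdot(y-x)+\tfrac12(1-t)\,|\nabla\psi(y)-\nabla\psi(x)|^2
\]
(Nesterov, 2004, Theorem 2.1.5). This replaces the second part of \eqref{eq:convex}, so \eqref{eq:compare} and Step 3 apply with $\kappa=|\xi|$. Payoffs that depend only on $\xi\cdot X_1$ show that the bound is sharp.

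\subsection{Other Extensions}

We have determined $\Rsp(\kappa)$ only asymptotically. We do not know its exact value, or whether it coincides with $w(\kappa)$ for small $\kappa$. Our bounds also do not cover American options or general stochastic volatility models. In the latter, the density between the two pricing measures generally depends on the whole path of the factors, so the identity \eqref{eq:Zy} is not available.

\begin{small}
\begin{thebibliography}{99}

\bibitem{DM} De Angelis, T. and A. Milazzo, 2020: Optimal stopping for the exponential of a Brownian bridge. \emph{Journal of Applied Probability}, {\bf 57}. arXiv:1904.00075.

\bibitem{EV} Ekstr\"om, E. and J. Vaicenavicius, 2020: Optimal stopping of a Brownian bridge with an unknown pinning point. \emph{Stochastic Processes and their Applications}, {\bf 130}. arXiv:1705.00369.

\bibitem{EM} Eldan, R. and D. Mikulincer, 2020: Stability of the Shannon--Stam inequality via the F\"ollmer process. \emph{Probability Theory and Related Fields}, {\bf 177}. arXiv:1903.07140.

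\bibitem{Fo} F\"ollmer, H., 1972: Optimal stopping of constrained Brownian motion. \emph{Journal of Applied Probability}, {\bf 9}, 557--571.

\bibitem{Ha} Hariya, Y., 2014: A connection of the Brascamp--Lieb inequality with Skorokhod embedding. \emph{Electronic Communications in Probability}, {\bf 19}. arXiv:1309.2727.

\bibitem{Ib} Ibragimov, I. A., 1956: On the composition of unimodal distributions. \emph{Theory of Probability and its Applications}, {\bf 1}, 255--260.

\bibitem{LLL} Leung, T., J. Li, and X. Li, 2018: Optimal timing to trade along a randomized Brownian bridge. arXiv:1801.00372.

\bibitem{LLiu} Leung, T. and P. Liu, 2012: Risk premia and optimal liquidation of credit derivatives. \emph{International Journal of Theoretical and Applied Finance}, {\bf 15}. arXiv:1110.0220.

\bibitem{LL} Leung, T. and M. Ludkovski, 2011: Optimal timing to purchase options. \emph{SIAM Journal on Financial Mathematics}, {\bf 2}, 768--793. Theorem and figure numbers refer to arXiv:1008.3650.

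\bibitem{LS} Leung, T. and Y. Shirai, 2015: Optimal derivative liquidation timing under path-dependent risk penalties. \emph{Journal of Financial Engineering}, {\bf 2}.

\bibitem{Ma} Maeda, J., 2026: Optimal entry and exit for variance swaps: closed-form rules for the perpetual contract. arXiv:2609.19102.

\bibitem{Ne} Nesterov, Y., 2004: \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem{Pr} Pr\'ekopa, A., 1973: On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, {\bf 34}, 335--343.

\bibitem{RY} Revuz, D. and M. Yor, 1999: \emph{Continuous Martingales and Brownian Motion}, third edition. Springer.

\bibitem{Sh} Shepp, L. A., 1969: Explicit solutions to some problems of optimal stopping. \emph{Annals of Mathematical Statistics}, {\bf 40}, 993--1010.

\end{thebibliography}
\end{small}

\end{document}
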